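# On the Hamiltonian Structure and Chaos Arising in Resistively Loaded Josephson Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a series array of $N$ identical overdamped Josephson junctions with a resistive load. Watanabe–Strogatz theory confines its motion to three-dimensional leaves. Simulations since the early 1990s have shown what looks like Hamiltonian chaos on these leaves, but neither the Hamiltonian structure nor the chaos has been established. We prove both. After an explicit time change, the flow on every leaf is the motion of a charged particle on a surface in a magnetic field. Above the critical current, almost every state is recurrent. For every $N\ge3$, every load, and every supercritical current outside a locally finite set, each leaf of states with distinct phases contains horseshoes. The Watanabe–Strogatz constants therefore exhaust the analytic first integrals. The Hamiltonian structure parallels one recently found by Li et al. in linear self-attention, and our proofs use no numerical computation.

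## 1 Introduction

Series arrays of Josephson junctions are a standard physical example of globally coupled oscillators. For identical overdamped junctions and a resistive load, the circuit equations are [22]

$$
\dot\phi_j=\Omega-(b+1)\cos\phi_j+\frac1N\sum_{k=1}^N\cos\phi_k,\qquad j=1,\dots,N. \tag{JJ}
$$

Here $b>0$ measures the load resistance, and $\Omega/b$ is the ratio of the bias current to the critical current.

This system motivated the Watanabe–Strogatz (WS) theory [23]. It has $N-3$ constants of motion, which Marvel, Mirollo and Strogatz [12] identified as cross ratios. Their level sets are three-dimensional orbits of the Möbius group, which we call *leaves*. Early simulations suggested that all trajectories lie on two-dimensional tori [22], as they would if there were one more constant of motion. Later simulations found chaotic seas and island chains [5, 23, 12]. On this numerical evidence, [12] concluded that no further reduction is possible, and noted the resemblance to Hamiltonian chaos. To our knowledge, two questions have remained open.

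> *Is the dynamics on a leaf actually Hamiltonian?*

> *Is it actually chaotic, so that no further constant of motion exists?*

The time-reversal symmetry of (JJ) does not answer the first question, because generic reversible maps have sinks and sources near their elliptic points [6].

A precedent for a positive answer is the work of Li et al. [11] on linear self-attention, which they reduce to a WS system. In one reversible regime, they find that the flow on the Ott–Antonsen (OA) manifold becomes Hamiltonian under a time change that degenerates at synchrony. They also control the WS system off that manifold by estimates near synchrony, provided the constants of motion have an $L^p$ density.

For (JJ), a similar time change turns out to exist on every leaf. For finite $N$ the constants of motion form an atomic measure, and the atoms are the source of chaos. A nearly synchronized array repeatedly ejects and recaptures one junction. Each ejection changes the tightness of the cluster by an amount that depends on its timing, and the tightness determines the timing of the next ejection very sensitively.

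### 1.1 Contributions

(i) **A Hamiltonian structure on every leaf.** Up to an explicit time change, (JJ) is a magnetic geodesic flow (Theorem 2.1). This holds for all $N\geq3$, and in the mean-field limit for every distribution of the constants of motion.

(ii) **Recurrence.** For all $\Omega>b$, almost every state is recurrent (Theorem 4.1). In particular there are no sinks, however small their basins.

(iii) **Chaos and non-integrability.** Fix $N\ge3$ and $b>0$. For all $\Omega>b$, with at most finitely many exceptions in each bounded interval, every leaf of states with distinct phases has transverse homoclinic orbits and no nonconstant analytic first integral (Theorem 4.2). The thresholds $N\ge3$ and $\Omega>b$ are sharp. We do not know whether exceptional values occur.

### 1.2 Related Works

**Josephson arrays and the WS reduction.** Marvel and Strogatz [13] analyzed (JJ) on the two-dimensional OA manifold [16] of the mean-field limit, where chaos is impossible. Hamiltonian structure is known for the averaged, rotation-invariant model [23]. Chen, Engelbrecht and Mirollo [3] explained it through hyperbolic geometry, and our function $\Phi$ below is their potential up to sign and normalization. Those results reduce to two dimensions by a symmetry that (JJ) lacks. Taga and Nakao [21] derive the WS invariants from the Liouville equation. Permutation-symmetric return maps near the in-phase orbit were studied in [2].

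**Conservative chaos in phase oscillators.** Similar behavior has been observed numerically for theta neurons [10, 19]. The recent study [19] attributes it to reversibility and notes that simulations cannot exclude very small attractors. Volume-preserving phase networks are constructed in [20], and chaos in self-attention is studied in [14].

**Methods.** That a Gaussian thermostat with a gradient force is a reparametrized geodesic flow is due to Dettmann and Morriss [4]; see also [24]. Theorem 2.1 identifies (JJ) as a magnetic version of such a system. Combining a scattering map with a long passage near a degenerate periodic orbit follows Moser's treatment of the Sitnikov problem [15]. We obtain symbolic dynamics by stretching paths, as in [9, 18].

### 1.3 Outline

Section 2 presents the Hamiltonian structure. Section 3 describes the motion near the boundary of a leaf, and Section 4 deduces the long-time behavior. Section 5 concludes. The proofs are in Appendices A–C.

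## 2 The Array on a Leaf and its Hidden Hamiltonian Structure

### 2.1 Watanabe–Strogatz Transformation

Set

$$
c=\frac1{b+1},\qquad p=1-c,\qquad \omega=c\,\Omega,\qquad \mu=1-\frac2N\in\Big[\frac13,1\Big),
$$

and write $\langle\cdot\rangle$ for the average over junctions. After rescaling time, (JJ) becomes

$$
\dot\phi_j=\omega-\cos\phi_j+c\langle\cos\phi\rangle, \tag{2.1}
$$

and $\Omega>b$ means $\omega>p$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Up to relabeling, the states with distinct phases form the invariant region

$$
\mathcal C=\{\phi_1<\dots<\phi_N<\phi_1+2\pi\}\big/\,2\pi\mathbb Z(1,\dots,1).
$$

We put $\phi_{j+N}=\phi_j+2\pi$. From now on, a *leaf* $\mathcal L$ is an orbit in $\mathcal C$ of the group of Möbius automorphisms of the unit disk. We measure clustering by

$$
\Lambda=\frac1N\sum_{j=1}^N\log\sin\frac{\phi_{j+1}-\phi_j}{2},\qquad\text{which satisfies}\qquad\dot\Lambda=\langle\sin\phi\rangle. \tag{2.2}
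$$

We use the half-plane form of the WS transformation. For $z=x+iy$ with $y>0$, $\psi\in\mathbb T$ and $q\in\mathbb R\cup\{\infty\}$, define $\phi(q)$ by

$$
e^{i\phi(q)}=e^{i\psi}\,\frac{q-\bar z}{q-z},\qquad\text{equivalently}\qquad\cot\frac{\phi(q)-\psi}2=\frac{q-x}{y}. \tag{2.3}
$$

For each leaf there are distinct constants $q_j$ such that $\phi_j=\phi(q_j)$ makes $(z,\psi)$ global coordinates. With $\nu$ the empirical measure of the $q_j$, the flow is

$$
\dot z=ye^{i\psi},\qquad\dot\psi=\omega-\cos\psi+c\int\cos\phi(q)\,\nu(dq). \tag{2.4}
$$

A general probability measure $\nu$ gives the mean-field system. Equations (2.2) and (2.4) are verified in Appendix A.

### 2.2 Hidden Hamiltonian Dynamics

Define

$$
\Phi(z)=\int\log\frac{y(1+q^2)}{|z-q|^2}\,\nu(dq),\qquad\lambda(z)=\frac{e^{c\Phi(z)}}y,
$$

where the integrand is $\log y$ at $q=\infty$. On a leaf, $\Phi-\Lambda$ is constant.

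**Theorem 2.1.** *Let $\omega\in\mathbb R$, and let $\nu$ be any probability measure on $\mathbb R\cup\{\infty\}$. Choose a vector field $\mathbf a$ on the half-plane with $\operatorname{curl}\mathbf a=-\omega\lambda/y$. Under the time change $d\tau/dt=e^{c\Phi}$ and the substitution $\mathbf p=\mathbf a+\lambda e^{i\psi}$, the system (2.4) is the Hamiltonian flow of*

$$
\mathcal H(z,\mathbf p)=\frac{|\mathbf p-\mathbf a(z)|^2}{2\lambda(z)^2}
$$

*on the level $\mathcal H=1/2$. In the original time, (2.4) preserves the measure*

$$
m=e^{c\Phi}\,y^{-2}\,dx\,dy\,d\psi .
$$

Every Poincaré map on a leaf therefore preserves a smooth area form, which accounts for the appearance of the sections in [12]. Since $y^{-2}dx\,dy\,d\psi$ is Haar measure, $m$ depends on the choice of the $q_j$ only through a constant factor.

**Remark 2.2 (The OA manifold).** If $\nu$ is the standard Cauchy law, then $e^\Phi=1-|\alpha|^2$, where $\alpha$ is the order parameter. The time change is then a power of $1-|\alpha|^2$, the same degenerate factor that appears in [11].

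**Remark 2.3 (A polygon).** At $b=0$, the metric $\lambda|dz|$ is a multiple of $\prod_j|z-q_j|^{-2/N}|dz|$. By the Schwarz–Christoffel formula, this is a flat $N$-gon with all angles $\mu\pi$. Its sides correspond to the in-phase orbit and its corners to the two-cluster states below. This picture motivates the next section but is not used in the proofs.

## 3 Dynamics Near the Boundary of a Leaf

Assume $\omega>p$. The closure of $\mathcal C$ contains $N$ copies of the in-phase orbit,

$$
O_k=\{\phi_{k-N+1}=\dots=\phi_k\},\qquad k\in\mathbb Z/N\mathbb Z.
$$

They are joined by the invariant annuli

$$
\mathbb A_k=\{\phi_{k-N+1}=\dots=\phi_{k-1}=\sigma-\delta,\ \ \phi_k=\sigma+\delta\},\qquad(\sigma,\delta)\in\mathbb A:=\mathbb T\times(0,\pi).
$$

The ends $\delta=\pi$ and $\delta=0$ of $\mathbb A_k$ are $O_{k-1}$ and $O_k$. The results of this section are proved in Appendix B.

### 3.1 The In-Phase Orbit

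Near $O_k$, write the $N$ nearly equal phases as $\phi_j=\vartheta+\xi_j$ with $\langle\xi\rangle=0$. Let $\Pi=\{\vartheta=\pi\}$. Let $P$ be the return map to $\Pi$, and let $G(\xi)$ be the integral of $\langle\sin\phi\rangle$ over one return.

**Lemma 3.1.** *Fix $\omega_1>p$. The maps $P$ and $G$ are defined on a ball about $0$ that is independent of $\omega\in(p,\omega_1]$. They are real-analytic in $(\xi,\omega)$ and satisfy*

$$
P(\xi)_j=\xi_j-\kappa\big(\xi_j^2-\langle\xi^2\rangle\big)+O(|\xi|^3),\qquad G(\xi)=O(|\xi|^2).
$$

*The error terms are uniform in $\omega\in(p,\omega_1]$, and $\kappa=\kappa(\omega)$ lies between two positive constants.*

### 3.2 Ejection of One Junction

On each $\mathbb A_k$, the flow is

$$
\dot\sigma=\omega-p\cos\sigma\cos\delta+c\mu\sin\sigma\sin\delta,\qquad\dot\delta=\sin\sigma\sin\delta. \tag{3.1}
$$

Define

$$
s(\delta)=\sin^p\delta,\qquad Q(\delta)=p\int_\delta^{\pi/2}\frac{du}{\sin^{1+p}u},\qquad H=\frac\omega pQ(\delta)-\frac{\cos\sigma}{s(\delta)}.
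$$

Differentiating along (3.1) gives

$$
\dot H=c\mu\sin^2\sigma\,\sin^c\delta\ge0. \tag{3.2}
$$

**Lemma 3.2.** *Every solution of (3.1) in $\mathbb A$ has $\delta\to\pi$ as $t\to-\infty$ and $\delta\to0$ as $t\to\infty$. There is a smooth circle $\mathcal S\subset\mathbb A$ that every solution crosses exactly once, transversally.*

For $\theta\in\mathbb A$, follow the solution through $\theta$ and set

$$
D^+(\theta)=\lim_{T\to\infty}\int_0^{T}\langle\sin\phi\rangle\,dt,\qquad D^-(\theta)=\lim_{T\to-\infty}\int_{T}^0\langle\sin\phi\rangle\,dt,
$$

where $T$ runs through the times at which the solution crosses $\Pi$. We call $D=D^++D^-$ the *kick*. In view of (2.2), it measures the effect of one ejection on $\Lambda$.

**Proposition 3.3.** *Fix $N\ge3$ and $p\in(0,1)$.*

1. *The functions $D^\pm$ exist and are real-analytic in $(\theta,\omega)\in\mathbb A\times(p,\infty)$. The kick is constant along solutions, and $D(\pi-\sigma,\pi-\delta)=-D(\sigma,\delta)$.*
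2. *There is a constant $C$ such that $\min D\le\frac\mu2\log(\omega-p)+C$ for all $\omega$ close to $p$.*
3. *The set of $\omega>p$ for which $D\equiv0$ has finitely many points in each bounded interval.*

### 3.3 The Return Map

Fix a leaf $\mathcal L$ and an index $k$. In (2.3), choose $q_k=\infty$ and $q_{k-1}=0$, and put $\epsilon=1/y$. Then $\phi_k=\sigma+\delta$ and

$$
\cot\frac{\phi_k-\phi_j}2=\cot\delta-\epsilon q_j,\qquad k-N<j<k. \tag{3.3}
$$

Thus $(\sigma,\delta,\epsilon)\in\mathbb A\times[0,\infty)$ are coordinates on $\mathcal L\cup\mathbb A_k$. Both the vector field and $\Lambda-\mu\log\epsilon$ are analytic up to $\epsilon=0$.

For small $\epsilon_0$, the surfaces $\Sigma_k=\mathcal S\times(0,\epsilon_0)$ are therefore transverse to the flow and have disjoint closures. They carry the coordinates

$$
\theta\in\mathcal S,\qquad J=\Lambda+D^+(\theta),
$$

and $J\to-\infty$ exactly when $\epsilon\to0$.

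**Proposition 3.4.** *For $J$ sufficiently negative, the solution through $(\theta,J)\in\Sigma_k$ next meets $\bigcup_j\overline{\Sigma_j}$ at a point $F_k(\theta,J)=(\theta',J')\in\Sigma_{k+1}$, and $F_k$ is a smooth embedding. Let $\Psi$ be the total increase of $\phi_k$ during this passage. There is $L_k>0$ such that, as $J\to-\infty$ and uniformly in $\theta$,*

$$
J'=J+D(\theta')+o(1),\qquad\Psi=(L_k+o(1))\,e^{-J}. \tag{3.4}
$$

*Moreover, $\Lambda=J+O(1)$ throughout the passage.*

## 4 Long-Time Behavior: Recurrence and Chaos

The measure $m$ is not finite near the in-phase orbit, so recurrence does not follow from Theorem 2.1 alone. The analysis near that orbit supplies the missing step.

**Theorem 4.1.** *Let $N\ge3$ and $\Omega>b>0$. No solution of (JJ) with distinct phases converges to the in-phase orbit. Almost every point of every leaf is recurrent, and hence so is Lebesgue-almost every point of $\mathbb T^N$.*

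Consequently, the points outside a closed set that are attracted to it form a null set. The next theorem is our main result.

**Theorem 4.2.** *Let $N\ge3$ and $b>0$. There is a set $\mathcal E\subset(b,\infty)$, with finitely many points in each bounded interval, such that the following hold for every $\Omega\in(b,\infty)\setminus\mathcal E$, every leaf $\mathcal L$, and every $\Lambda_0\in\mathbb R$.*

1. *For each $M\ge2$, there is a compact invariant set in $\mathcal L\cap\{\Lambda<\Lambda_0\}$ whose return map to $\Sigma_1$ has the full shift on $M$ symbols as a factor.*
2. *The region $\mathcal L\cap\{\Lambda<\Lambda_0\}$ contains a periodic orbit, hyperbolic within $\mathcal L$, together with a transverse homoclinic orbit.*
3. *Every real-analytic first integral on $\mathcal L$ is constant.*
4. *The leaf contains solutions with $\Lambda(t)\to-\infty$, and solutions with $-\infty=\liminf\Lambda(t)<\limsup\Lambda(t)$, as $t\to\infty$.*

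In particular, the conclusions hold for all $\Omega$ in some interval $(b,b+\varepsilon)$. By part 3, every analytic first integral on $\mathcal C$ is a function of the cross ratios.

*Proof sketch.* The full proofs of both theorems are in Appendix C. The set $\mathcal E$ consists of the values of $\Omega$ with $D\equiv0$.

- **Step 1.** By the second formula in (3.4), a path across a fixed range of $J$ is wrapped many times around the next section.
- **Step 2.** Since $D$ takes both signs, the first formula shows that each wrap crosses the same range of $J$ again. Iterating gives symbolic dynamics.

**Remark 4.3 (Sharpness).** For $N\le2$, a smooth flow on $\mathbb T^N$ has zero entropy. Suppose instead that $N\geq3$ and $0\le\Omega\le b$. On a leaf, $\dot\phi_j<0$ at $\phi_j=0$ and $\dot\phi_j>0$ at $\phi_j=\pi$. Each phase thus eventually stays in $(-\pi,0)$ or in $(0,\pi)$. Two phases end up in the same arc, and their distance is then strictly monotone. Hence no point of a leaf is recurrent.

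**Remark 4.4 (Linear self-attention).** Consider the two-head version of the model in [11] on the unit circle,

$$
\dot x_k=\mathsf P_{x_k}^\perp\Big(\frac1N\sum_{h=1}^2\sum_{j=1}^N(x_k\cdot A_hx_j)\,V_hx_j\Big),
$$

where $\mathsf P^\perp_x$ is the tangential projection. Take

$$
A_1=I,\quad A_2=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad V_1=\frac12\begin{pmatrix}0&-\Omega-b\\\Omega-b&0\end{pmatrix},\quad V_2=-\frac12\begin{pmatrix}\Omega+b+2&0\\0&\Omega-b-2\end{pmatrix}.
$$

By the product-to-sum formulas, the doubled angles of the tokens solve (JJ). Theorem 4.2 therefore gives horseshoes in this model for every number $N\ge3$ of tokens.

## 5 Conclusion

The resistively loaded array is Hamiltonian on every leaf, up to a time change. Above the critical current, and outside a locally finite set of currents, every leaf is also chaotic, so the WS reduction cannot be improved by another analytic integral.

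**Open questions.**

- Is $\mathcal E$ empty? Our argument shows only that it is locally finite.
- Do the chaotic trajectories have positive measure, as the simulations suggest? Horseshoes do not decide this.
- Which non-atomic measures $\nu$ give chaos in (2.4)? Theorem 2.1 covers them, but the ejection mechanism needs atoms.

## Appendix A. Proof Details for Section 2

**Verification of (2.2) and (2.4).** Equation (2.1) gives

$$
\frac d{dt}\log\Big|\sin\frac{\phi_i-\phi_j}2\Big|=\frac{\sin\phi_i+\sin\phi_j}2,
$$

and summing proves (2.2). By (2.3), for finite $q_i$ and $q_j$,

$$
\Big|\sin\frac{\phi_i-\phi_j}2\Big|=\frac{y\,|q_i-q_j|}{|z-q_i|\,|z-q_j|},
$$

and the right side is $y/|z-q_j|$ if $q_i=\infty$. Hence $\Phi-\Lambda$ is constant on a leaf.

Let $(z,\psi)$ solve (2.4), and put $\Delta=(\phi(q)-\psi)/2$. Then $\frac d{dt}\cot\Delta=-\cos\psi-\sin\psi\cot\Delta$, so

$$
2\dot\Delta=2\sin\Delta\,\sin(\psi+\Delta)=\cos\psi-\cos\phi(q).
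$$

Adding the equation for $\psi$ shows that the $\phi(q_j)$ solve (2.1).

**Proof of Theorem 2.1.** Identify planar vectors with complex numbers, and let $\partial_n$ be the derivative in the direction $ie^{i\psi}$. We have

$$
y\,\nabla\log\frac y{|z-q|^2}=i\,\frac{q-z}{q-\bar z}=ie^{i(\psi-\phi(q))}.
$$

Hence $y\,\partial_n\Phi=\int\cos\phi(q)\,\nu(dq)$. Also $y\,\partial_n\log y=\cos\psi$. Thus (2.4) reads

$$
\dot z=ye^{i\psi},\qquad\dot\psi=\omega+y\,\partial_n\log\lambda. \tag{A.1}
$$

With $\boldsymbol\pi=\mathbf p-\mathbf a$, Hamilton's equations are

$$
\frac{dz}{d\tau}=\frac{\boldsymbol\pi}{\lambda^2},\qquad\frac{d\boldsymbol\pi}{d\tau}=\frac{|\boldsymbol\pi|^2}{\lambda^3}\nabla\lambda-i(\operatorname{curl}\mathbf a)\frac{dz}{d\tau}.
$$

On $\mathcal H=1/2$, write $\boldsymbol\pi=\lambda e^{i\psi}$. The first equation and the normal component of the second become

$$
\frac{dz}{d\tau}=\frac{e^{i\psi}}\lambda,\qquad\lambda\frac{d\psi}{d\tau}=\partial_n\log\lambda+\frac\omega y.
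$$

Since $d\tau/dt=\lambda y$, this is (A.1).

Finally, $m$ has density $\lambda/y$. The vector field (A.1) multiplied by this density is

$$
\big(\lambda\cos\psi,\ \lambda\sin\psi,\ \omega\lambda/y-\lambda_x\sin\psi+\lambda_y\cos\psi\big),
$$

which has zero divergence. ∎

## Appendix B. Proof Details for Section 3

### B.1 Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** Let $v(\vartheta)=\omega-p\cos\vartheta>0$. Expanding (2.1) gives

$$
\dot\vartheta=v+O(|\xi|^2),\qquad\dot\xi_j=\xi_j\sin\vartheta+\tfrac12\big(\xi_j^2-\langle\xi^2\rangle\big)\cos\vartheta+O(|\xi|^3).
$$

Substitute $\xi=w(\vartheta)u$, where $w=(v/v(\pi))^{1/p}$. Then $w'/w=\sin\vartheta/v$, and $w\le v/(2p)$ because $p<1$. Hence $\dot\vartheta=v\,(1+O(v|u|^2))$. Uniformly in $\omega\in(p,\omega_1]$, we obtain

$$
\frac{du_j}{d\vartheta}=\frac{w\cos\vartheta}{2v}\big(u_j^2-\langle u^2\rangle\big)+O(|u|^3),\qquad\frac{\langle\sin\phi\rangle}{\dot\vartheta}=\frac{\sin\vartheta}v+O(|u|^2).
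$$

Integrate over $\vartheta\in[\pi,3\pi]$. The term $\sin\vartheta/v$ integrates to zero, and the expansions follow with

$$
\kappa=-\frac1{2v(\pi)^{1/p}}\int_0^{2\pi}v^{c/p}\cos\vartheta\,d\vartheta.
$$

This is continuous on $[p,\omega_1]$. It is positive because $v$ is strictly decreasing in $\cos\vartheta$. Analyticity follows from analytic dependence on data and parameters. ∎

**Proof of Lemma 3.2.** Where $\sin\sigma=0$, we have $\dot\sigma\ge\omega-p>0$. By (3.2), $H$ is therefore strictly increasing along solutions. Since $sQ\to1$ as $\delta\to0$ and $\omega>p$, we have $H\to\infty$ there, uniformly in $\sigma$. Likewise $H\to-\infty$ as $\delta\to\pi$.

If $H$ were bounded on a half-orbit, that half-orbit would have a nonempty invariant limit set in $\mathbb A$ on which $H$ is constant. This is impossible, which proves the first claim.

Let $\widetilde H$ be the average of $H$ along the flow over the time interval $[0,1]$. Its time derivative is strictly positive. Hence $\mathcal S=\{\widetilde H=0\}$ is a compact smooth curve that each solution crosses once, transversally. It is connected because $\mathbb A\cong\mathcal S\times\mathbb R$. ∎

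### B.2 Proof of Proposition 3.3

**Part 1.** On $\mathbb A_k\cap\Pi$ we have $\xi=\chi\,(e_k-N^{-1}(1,\dots,1))$. Here $\chi=2\delta$ near $O_k$, and $\chi=2\delta-2\pi$ near $O_{k-1}$. By Lemma 3.1, $P$ acts as

$$
\chi\mapsto\chi-\mu\kappa\chi^2+O(\chi^3),\qquad\text{that is,}\qquad\chi^{-1}\mapsto\chi^{-1}+\mu\kappa+O(\chi). \tag{B.1}
$$

For small $\chi>0$, it follows that

$$
\sum_{i\ge0}|G(P^i\chi)|=O(\chi),\qquad\text{uniformly in }\omega\in(p,\omega_1]. \tag{B.2}
$$

Now let $\omega$ vary in a small complex neighborhood of a given $\omega_0>p$. On a half-plane where $\operatorname{Re}\chi^{-1}$ is large, each iterate increases $\operatorname{Re}\chi^{-1}$ by a fixed amount. The series $\sum_iG(P^i\chi)$ converges uniformly there, so it is holomorphic in $(\chi,\omega)$. Each real solution reaches this part of $\Pi$ transversally in finite time. Hence $D^+$ exists and is analytic.

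The symmetry $(\sigma,\delta,t)\mapsto(\pi-\sigma,\pi-\delta,-t)$ is induced by $\phi\mapsto-\phi$. It preserves $\Pi$ and changes the sign of $\langle\sin\phi\rangle$. Therefore $D^-(\sigma,\delta)=-D^+(\pi-\sigma,\pi-\delta)$, and the remaining claims follow.

**Part 2.** All constants below are independent of $\omega$ near $p$. Put $\Gamma=c\int_0^{\pi/2}\sin^cu\,du$. Differentiation verifies that

$$
Q=\frac{\cos\delta}s-c\int_\delta^{\pi/2}\sin^cu\,du,\qquad Q(\pi-\delta)=-Q(\delta).
$$

The function $1/s-Q$ has derivative $p(1-\cos\delta)\sin^{-1-p}\delta>0$. Consequently,

$$
|Q|+\Gamma<\frac1s\ \text{ on }(0,\pi),\qquad\frac1s-|Q|\to\Gamma\ \text{ as }\delta\to0\text{ or }\pi. \tag{B.3}
$$

We also have

$$
Q^2<s^{-2}-1\qquad\text{for }\delta\ne\pi/2. \tag{B.4}
$$

Indeed, $Q$ and $\sqrt{s^{-2}-1}$ both vanish at $\pi/2$. On $(0,\pi/2)$, the derivative of the second is $Q'\cos\delta/\sqrt{1-s^2}$, and $1-s^2<\cos^2\delta$. Symmetry gives the other half.

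*Step 1: A test solution.* Define $\delta_0\in(0,\pi/2)$ by

$$
c(1-\mu)\sin^2\delta_0=\omega-p,
$$

and start at $(\sigma,\delta)=(0,\delta_0)$ at time $0$. On the line $\sigma=\delta$,

$$
\dot\sigma-\dot\delta=c(1-\mu)(\sin^2\delta_0-\sin^2\delta).
$$

Also $\dot\sigma>0$ on $\sigma=0$. Hence $\delta$ first increases from $\delta_0$ to at least $\pi-\delta_0$, and

$$
0<\sigma<\delta\qquad\text{for }\delta\in(\delta_0,\pi-\delta_0)\text{ on this first ascent}. \tag{B.5}
$$

Since $(\omega-p)Q(\delta_0)=O(\delta_0^{2-p})$, (B.3) gives $H|_{t=0}\to-\Gamma$ as $\omega\downarrow p$.

*Step 2: A region that the test solution avoids.* We claim that there is $\eta\in(0,\pi/2)$ such that, for $\omega$ near $p$ and at every time,

$$
\delta\le\pi-\eta\qquad\text{or}\qquad H\le\Gamma-\eta. \tag{B.6}
$$

Suppose not. Then there are $\omega_n\downarrow p$ and times $T_n$ with $\delta(T_n)\to\pi$ and $\liminf H(T_n)\ge\Gamma$. For $\delta\ge\pi/2$ we have $H\le Q+1/s$, so (B.3) gives $H(T_n)\to\Gamma$. Thus $T_n>0$ and $|H|\le\Gamma+o(1)$ on $[0,T_n]$.

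We use the identity

$$
\cos\sigma=s\Big(\frac\omega pQ-H\Big). \tag{B.7}
$$

By (B.3), there are $\varepsilon_n\to0$ such that, on $[0,T_n]$, $\sin\sigma\ne0$ whenever $\delta\in[\varepsilon_n,\pi-\varepsilon_n]$. We may take $\varepsilon_n>\max\{\delta_0,\pi-\delta(T_n)\}$.

For $\delta<\varepsilon_n$, (B.7) gives $\cos\sigma>0$, so every critical point of $\delta(t)$ there is a strict minimum. Likewise, every critical point with $\delta>\pi-\varepsilon_n$ is a strict maximum. The solution therefore makes an odd number of monotone crossings of $[\varepsilon_n,\pi-\varepsilon_n]$, with exactly one turn between consecutive crossings.

On each monotone piece, $dH/d\delta=c\mu\sin\sigma/s$. This is dominated by the integrable function $c\mu/s$. In particular, $H$ changes by $o(1)$ during each visit to an end of the annulus.

Pass to a subsequence on which there is always exactly one crossing, or always at least three. By Arzelà–Ascoli, along a further subsequence the first one or three crossings converge to continuous functions $H_i:[0,\pi]\to[-\Gamma,\Gamma]$. On $(0,\pi)$ these solve

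$$
H_i'=(-1)^{i+1}c\mu\,R(\delta,H_i),\qquad R(\delta,H)=\sqrt{s^{-2}-(Q-H)^2}. \tag{B.8}
$$

Define $\sigma_1(\delta)\in(0,\pi)$ by $\cos\sigma_1=s(Q-H_1)$. Its graph is an orbit of (3.1) with $\omega=p$.

**Case 1: one crossing.** Here $H_1(\pi)=\Gamma$, and $\sigma_1\le\delta$ by (B.5). The function

$$
K=\frac{\cos\sigma_1-\cos\delta}s=c\int_{\pi/2}^\delta\sin^cu\,du-H_1
$$

is nonnegative and tends to $0$ as $\delta\to\pi$. Its derivative is $K'=c(\sin\delta-\mu\sin\sigma_1)/s$. At an interior zero this would be positive, so $K>0$ on $(0,\pi)$. Moreover,

$$
(\log K)'\ge c\mu\,\frac{\sin\delta-\sin\sigma_1}{\cos\sigma_1-\cos\delta}=c\mu\cot\frac{\sigma_1+\delta}2\ge c\mu\cot\delta. \tag{B.9}
$$

For $\delta\ge\pi/2$, this gives $K\ge K(\pi/2)\sin^c\delta$. Hence

$$
\tfrac12(\pi-\sigma_1)^2\ge1+\cos\sigma_1\ge Ks\ge K(\pi/2)\sin\delta.
$$

Since $\cot\frac{\sigma_1+\delta}2\ge-2/(\pi-\sigma_1)$, (B.9) improves to $(\log K)'\ge-C(\sin\delta)^{-1/2}$. This bound is integrable, which contradicts $K\to0$.

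**Case 2: at least three crossings.** Here $H_1(\pi)=H_2(\pi)$ and $H_2(0)=H_3(0)$. We first show that $H_2(\pi/2)>0$. Since $\cos(\sigma_1-\delta)\le1$,

$$
\sigma_1'=p\,\frac{1-\cos\sigma_1\cos\delta}{\sin\sigma_1\sin\delta}+c\mu\ge p+c\mu.
$$

As $\sigma_1>0$ and $H_1(\pi/2)=-\cos\sigma_1(\pi/2)$, we obtain

$$
\arcsin H_1(\pi/2)=\sigma_1(\pi/2)-\frac\pi2\ge-\frac{c\pi}2(1-\mu).
$$

Suppose $H_2(\pi/2)\le0$. Then $-1<H_1\le H_2\le0$ on $[\pi/2,\pi]$. On $(\pi/2,\pi)$ we have $Q<0$, so $(Q-H_i)^2\le Q^2+H_i^2$. By (B.4), $R(\delta,H_i)>\sqrt{1-H_i^2}$ there for $i=1,2$. Integrating (B.8) from $\pi/2$ to $\pi$ and back gives

$$
\arcsin H_2(\pi/2)>-\frac{c\pi}2(1-\mu)+c\mu\pi=\frac{c\pi}2(3\mu-1)\ge0,
$$

a contradiction. The last inequality is exactly the condition $N\ge3$. Thus $H_2(\pi/2)>0$.

This argument used only (B.8), $|H_i|\le\Gamma$ and $H_1(\pi)=H_2(\pi)$. Since $R(\pi-\delta,-H)=R(\delta,H)$, it also applies to the pair $\big(-H_3(\pi-\cdot),\,-H_2(\pi-\cdot)\big)$. That gives $H_2(\pi/2)<0$, so Case 2 is impossible too. This proves (B.6).

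*Step 3: Removing the tails.* Fix a small $r>0$, independent of $\omega$. Let $t_+$ be the first time at which the test solution meets $\Pi$ with $0<\chi\le r$. Let $t_-$ be the last time at which it meets $\Pi$ with $-r\le\chi<0$.

By (B.1) and the reversal symmetry, $r/2\le|\chi(t_\pm)|\le r$. Hence $|H|\le C$ on $[t_-,t_+]$. For small $r$ we also have $\pm H(t_\pm)>\Gamma+1$. So this interval contains the first ascent from $\delta_0$ to $\pi/2$, on which $-\Gamma-o(1)\le H\le0$.

On $\mathbb A_k$,

$$
\langle\sin\phi\rangle=\frac d{dt}\log\sin\delta-\mu\cos\sigma\sin\delta.
$$

By (B.2) and its time reversal, the kick of the test solution is

$$
D=-\mu\int_{t_-}^{t_+}\cos\sigma\sin\delta\,dt+O(1). \tag{B.10}
$$

*Step 4: Estimating the integral.* By (B.7), the conditions $|H|\le C$ and $|\cos\sigma|\le1/2$ confine $\delta$ to a fixed compact subset of $(0,\pi)$. There $\dot H$ is bounded below by a positive constant, while $|\dot\sigma|$ is bounded above. Each half-turn of $\sigma$ therefore raises $H$ by a fixed amount, so $\sigma(t_+)-\sigma(t_-)\le C$.

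The function $\gamma=\sigma-c\mu\delta$ satisfies $\dot\gamma=\omega-p\cos\sigma\cos\delta>0$, and its total increase on $[t_-,t_+]$ is bounded. Suppose $\cos\sigma\le0$. If $\delta\le\pi-\eta$, then $\dot\gamma\ge p(1-\cos\eta)$. Otherwise (B.7), (B.3) and (B.6) give

$$
\dot\gamma\ge\omega+p\cos\sigma=s\big(\omega(1/s+Q)-pH\big)\ge ps(\Gamma-H)\ge p\eta\sin\delta.
$$

In both cases $\sin\delta\le C\dot\gamma$. The negative part of the integrand in (B.10) thus has bounded integral.

By (B.5), the first ascent up to $\delta=\pi/2$ contributes

$$
\int_{\delta_0}^{\pi/2}\cot\sigma\,d\delta\ge-\log\sin\delta_0=-\tfrac12\log(\omega-p)+O(1).
$$

Substituting into (B.10) proves part 2.

**Part 3.** By part 2, the values of $\omega$ with $D\equiv0$ do not accumulate at $p$. Suppose they accumulate in $(p,\infty)$. Then the analytic function $\omega\mapsto D(\theta)$ vanishes identically for each $\theta\in\mathbb A$, which contradicts part 2. ∎

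### B.3 An Auxiliary Lemma

Fix $\omega>p$ and a leaf $\mathcal L$. Constants may now depend on both. By cyclic relabeling it suffices to work near $O_N$, where $\xi_1<\dots<\xi_N$. Put

$$
X_j=\tan\frac{\xi_j}2,\qquad\ell=X_N-X_1\asymp|\xi|,\qquad\zeta=\log\frac{X_N-X_2}{X_2-X_1},\qquad\rho_j=\frac{X_j-X_1}\ell.
$$

The $X_j$ have the same cross ratios as the $e^{i\phi_j}$. Hence $\rho_1=0$, $\rho_N=1$, and

$$
\rho_j=\frac{\beta_j}{\beta_j+e^\zeta}\qquad(2\le j\le N-1),
$$

with constants $1=\beta_2<\dots<\beta_{N-1}$ determined by $\mathcal L$. It follows that

$$
e^\Lambda=\ell f(\zeta)\,\big(1+O(\ell^2)\big),\qquad f(\zeta):=\prod_{j=1}^{N-1}(\rho_{j+1}-\rho_j)^{1/N}. \tag{B.11}
$$

As $|\zeta|\to\infty$, exactly $N-2$ of the differences are of order $e^{-|\zeta|}$, and the other tends to $1$. Thus $f\asymp e^{-\mu|\zeta|}$. The formula for $\rho_j$ also shows that $(\log f)'$ is bounded.

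**Lemma B.1.** *Let $r$ be small, let $\xi^0\in\Pi\cap\mathcal L$ satisfy $|\xi^0|<r$, and put $\xi^i=P^i\xi^0$. There is a first $n$ with $|\xi^n|\ge r$. With subscripts denoting values at $\xi^i$,*

$$
\Lambda_i=\Lambda_0+O(r)\quad(0\le i\le n),\qquad n=\frac{1+O(r)}{2\kappa}\,e^{-\Lambda_0}\int_{\zeta_n}^{\zeta_0}f(\zeta)\,d\zeta.
$$

*Proof.* The analytic function $(X_j-X_k)\circ P$ vanishes where $\xi_j=\xi_k$, so it is divisible by $X_j-X_k$. By Lemma 3.1, the quotient is $1-\kappa(\xi_j+\xi_k)+O(|\xi|^2)$. Therefore

$$
\zeta_i-\zeta_{i+1}=2\kappa\ell_i\,(1+O(\ell_i)),\qquad\Lambda_{i+1}-\Lambda_i=G(\xi^i)=O(\ell_i^2). \tag{B.12}
$$

Suppose that $|\xi^i|<r$ and $|\Lambda_i-\Lambda_0|\le1$ for all $i<h$. By (B.11), $\ell_i\asymp e^{\Lambda_0+\mu|\zeta_i|}$ for these $i$. Hence

$$
\sum_{i<h}\ell_i^2\le C\sum_{i<h}\ell_i(\zeta_i-\zeta_{i+1})\le Ce^{\Lambda_0}\int_{\zeta_h}^{\zeta_0}e^{\mu|\zeta|}d\zeta\le C(\ell_0+\ell_{h-1})\le Cr.
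$$

This gives $|\Lambda_h-\Lambda_0|\le Cr\le1$. By induction, the estimates hold until the iterates leave the ball of radius $r$. They must leave it, because $\ell_i\ge C^{-1}e^{\Lambda_0}$ while $\sum\ell_i^2$ is bounded.

Finally, (B.11) and (B.12) give

$$
\int_{\zeta_{i+1}}^{\zeta_i}f=2\kappa e^{\Lambda_0}(1+O(r)).
$$

Summing over $i<n$ completes the proof. ∎

### B.4 Proof of Proposition 3.4

Take $k=N$, and consider any sequence of initial points with $J\to-\infty$. Passing to a subsequence, assume $\theta\to\theta_*$. Fix a small $r>0$. We follow the solution through three stages.

*Along $\mathbb A_N$.* The solution of (3.1) through $\theta_*$ reaches $\Pi$ near $O_N$ with $0<|\xi|<r$ in finite time. By (B.2), the integral of $\langle\sin\phi\rangle$ up to that time is $D^+(\theta_*)+O(r)$. By continuous dependence and (2.2), the solutions on the leaf reach points $\xi^0\in\Pi$ with

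$$
|\xi^0|<r,\qquad\Lambda_0=J+O(r)+o(1),\qquad\zeta_0\to+\infty.
$$

*Near $O_N$.* Apply Lemma B.1. At the exit, $r\le|\xi^n|\le2r$ and $\Lambda_n\to-\infty$, so $|\zeta_n|\to\infty$ by (B.11).

Suppose $\zeta_n\to+\infty$ along a subsequence. Then $\xi^{n-1}$ accumulates at a point $\xi^*\in\mathbb A_N\cap\Pi$ with $|\xi^*|\le r\le|P\xi^*|$. This contradicts (B.1). Hence $\zeta_n\to-\infty$, and along a further subsequence $\xi^n$ converges to a point of $\mathbb A_1\cap\Pi$.

*Along $\mathbb A_1$.* The solution through that point reaches $\mathcal S$ in finite positive time, at some $\theta'_*$. The corresponding integral of $\langle\sin\phi\rangle$ is $D^-(\theta'_*)+O(r)$. By transversality, the solutions on the leaf reach $\Sigma_1$ with $\theta'\to\theta'_*$ and

$$
\Lambda=J+D^-(\theta')+O(r)+o(1).
$$

No other section is met on the way. The middle stage stays near $O_N$, and the other two stages converge to finite arcs that meet the sections only at the start and the end. Thus $F_N$ is a transverse first-hit map, and its inverse is the backward first-hit map. It is therefore a smooth embedding.

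For fixed $r$, the first and third stages have bounded duration. Hence $\Lambda-J$ stays bounded, and $\Psi=2\pi n+O_r(1)$. With $L_N=\frac\pi\kappa\int_{\mathbb R}f$, we obtain

$$
J'-J-D(\theta')=O(r)+o(1),\qquad e^J\Psi=L_N+O(r)+o(1).
$$

The constants in $O(r)$ do not depend on the sequence. Since the sequence and $r$ were arbitrary, the estimates hold uniformly in $\theta$, as claimed. ∎

## Appendix C. Proof Details for Section 4

### C.1 Proof of Theorem 4.1

Fix a leaf and a small $r$ as in Lemma B.1. Choose an open neighborhood $U$ of the in-phase orbit with two properties:

- Solutions starting in $U$ next meet $\Pi$ with $|\xi|<r$.
- Solutions starting in $\Pi\cap\{r\le|\xi|\le2r\}$ avoid $U$ for one unit of time.

By Lemma B.1, every forward orbit of the time-one map on $\mathcal L$ visits $B=\mathcal L\setminus U$, and therefore does so infinitely often. This proves the first assertion.

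We next show that $m(B)<\infty$. At each point of $B$, some half-gap $\delta=(\phi_k-\phi_{k-1})/2$ lies in a fixed compact subset of $(0,\pi)$. In the corresponding coordinates (3.3),

$$
m=\text{const}\cdot e^{c\Lambda}\,\frac{d\sigma\,d\delta\,d\epsilon}{\epsilon\sin^2\delta}.
$$

As $\epsilon\to0$, exactly $N-2$ gaps are of order $\epsilon$. As $\epsilon\to\infty$, exactly $N-2$ gaps are of order $1/\epsilon$. Hence $e^\Lambda\asymp\min\{\epsilon,1/\epsilon\}^\mu$ for these values of $\delta$, and $m(B)<\infty$.

Maharam's recurrence theorem [1, §1.1] states that a measure-preserving map of a $\sigma$-finite space is conservative if almost every forward orbit enters a fixed set of finite measure. By Theorem 2.1, it applies to the time-one map. Conservativity, applied to a countable base of open sets, shows that almost every point of $\mathcal L$ is recurrent. Fubini's theorem in the cross ratios gives the assertion on $\mathbb T^N$. ∎

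### C.2 Proof of Theorem 4.2

Let $\mathcal E$ be the set of $\Omega>b$ for which $D\equiv0$. By Proposition 3.3, it has finitely many points in each bounded interval. It does not depend on the leaf.

Fix $\Omega\notin\mathcal E$. The kick is nonzero somewhere and changes sign under the reversal. Hence there are $\eta>0$ and a closed arc $I\subsetneq\mathcal S$ at whose endpoints $D$ equals $-4\eta$ and $4\eta$. Define the rectangles

$$
\mathcal B_k(a)=\{(\theta,J)\in\Sigma_k:\ \theta\in I,\ |J-a|\le\eta\}.
$$

A *crossing* of $\mathcal B_k(a)$ is a continuous path in it that joins the sides $J=a-\eta$ and $J=a+\eta$.

**Lemma C.1.** *For each $M$ there is $a_*$ with the following property. If $a,a'\le a_*$ and $|a-a'|\le\eta$, there are disjoint compact sets $Y_1,\dots,Y_M\subset\mathcal B_k(a)$ such that, for each $i$, every crossing of $\mathcal B_k(a)$ has a subpath in $Y_i$ that $F_k$ maps to a crossing of $\mathcal B_{k+1}(a')$.*

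*Proof.* On $\mathcal B_k(a)$, the phase $\phi_k$ depends only on $\theta\in I$. Choose a continuous lift, which is bounded independently of $a$. Then $\widehat\Psi=\phi_k+\Psi$ is a continuous lift of the value of $\phi_k$ on arrival.

On $\Sigma_{k+1}$, that value is $\sigma(\theta')-\delta(\theta')$, a smooth circle-valued function of $\theta'$ alone. Hence there is a constant $C_0$ with the following property: if $\widehat\Psi$ changes by $C_0$ along a path, then a lift of $\theta'$ changes by at least two full turns of $\mathcal S$.

By (3.4), $\widehat\Psi=(L_k+o(1))e^{-a\mp\eta}$ on the sides $J=a\pm\eta$. For $a$ sufficiently negative, there are $M$ disjoint closed intervals of length $C_0$ between these two ranges of values. Let $Y_1,\dots,Y_M$ be their preimages in $\mathcal B_k(a)$.

Any crossing has a subpath in $Y_i$ along which $\widehat\Psi$ traverses the $i$-th interval. It therefore has a further subpath along which $\theta'$ stays in $I$ and joins the endpoints of $I$. Choose $a_*$ so that the error in the first formula of (3.4) is smaller than $\eta$. At the two ends of this subpath,

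$$
J'<a-2\eta\le a'-\eta\qquad\text{and}\qquad J'>a+2\eta\ge a'+\eta,
$$

respectively. One more restriction gives a crossing of $\mathcal B_{k+1}(a')$. ∎

Choose any levels $a_n\le a_*$ with $|a_{n+1}-a_n|\le\eta$, and any symbols $i_n\in\{1,\dots,M\}$, for $n\ge0$. Applying Lemma C.1 repeatedly to one crossing gives nested compact parameter intervals. Their intersection yields a solution whose $n$-th section point lies in the set $Y_{i_n}\subset\mathcal B_{1+n}(a_n)$ for every $n\ge0$. By Proposition 3.4, $\Lambda=a_n+O(1)$ during the $n$-th passage.

**Part 1.** Take $a_n\equiv a$, with $a$ so negative that all passages from a neighborhood of the rectangles stay in $\{\Lambda<\Lambda_0\}$. Let $Y\subset\mathcal B_1(a)$ consist of the points all of whose past and future section points lie in the sets $Y_i$. It is compact and invariant under $F=F_N\circ\dots\circ F_1$.

The itinerary map is continuous, since the $Y_i$ are disjoint and compact. It is onto the two-sided sequences, by the construction above and compactness. Recording every $N$-th symbol gives the required factor.

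**Part 2.** By part 1 and the variational principle, $F|_Y$ has an ergodic measure of positive entropy. Regard the annulus $\Sigma_1$ as a subset of the sphere. The map $F$ smoothly embeds a closed disk containing $\mathcal B_1(a)$ in its interior. By the disk theorem [17], this embedding extends to a diffeomorphism of the sphere.

We use Katok's theorem [7], in the form of [8, Theorem S.5.9]: for a $C^2$ diffeomorphism of a compact surface, every neighborhood of the support of an ergodic measure of positive entropy contains a hyperbolic horseshoe. Choose the neighborhood inside the disk. The horseshoe then belongs to $F$, and it contains a hyperbolic periodic orbit with a transverse homoclinic orbit.

**Part 3.** This is the classical argument of [15]. An analytic first integral is constant on the unstable manifold of the periodic orbit from part 2. Subtract that constant. By the inclination lemma, distinct sheets of this manifold accumulate on the local unstable manifold. The integral therefore has accumulating zeros on each short analytic arc transverse to the local unstable manifold, so it vanishes on these arcs. They fill an open set. Since $\mathcal L$ is connected, the integral vanishes identically.

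**Part 4.** The passage times are bounded below by (3.4), so the passages cover all $t\ge0$. Choosing $a_n\to-\infty$ gives a solution with $\Lambda(t)\to-\infty$. Choosing levels that are unbounded below and equal $a_*$ infinitely often gives a solution with $-\infty=\liminf\Lambda(t)<\limsup\Lambda(t)$. ∎
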